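# Deterministic Optimization over Switching Networks with Unlabeled Finite-Level Transmission and Reception Takes Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how long $n$ agents need to minimize the average of convex Lipschitz functions on an interval over a switching undirected network, when both transmission and reception are quantized. Each agent broadcasts one of finitely many levels and reads the unlabeled levels of its neighbors through a finite-level decoder. Algorithms are deterministic but otherwise arbitrary, with identifiers and unlimited memory. For fixed numbers of levels, large $n$, and every accuracy $\varepsilon$ below a constant, the optimal worst-case time is $n^2\log(1/\varepsilon)$ up to a factor $O(\log^3 n)$, even if the graph is connected at every step. On any fixed connected graph, two levels and $O(n\log n\log(1/\varepsilon))$ steps suffice. With a bounded number of decoder levels, matching this speed under switching at high accuracy requires $\Omega(\log n)$ transmitted bits per step. The lower bounds do not cover decoders that identify the senders or count them exactly.

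**Index Terms—** Data rate, distributed optimization, lower bounds, quantization, switching topology.

## I. INTRODUCTION

In distributed optimization, agents minimize the sum or average of private objective functions by communicating with their neighbors [2]. Over digital channels, their messages come from a finite alphabet. Yi and Hong [1] showed that exact convergence is still possible, with three quantization levels on a fixed graph and five under switching. They asked for the minimal data rate, and observed that their algorithm slows down as the rate is reduced. Later work obtained convergence rates for quantized methods [3], [4].

These level counts suggest that switching costs little, but they do not account for time. Linear scaling in the number $n$ of agents is achievable on fixed graphs [5], whereas the classical guarantees for quantized averaging under switching are roughly quadratic [6], [7]. Two questions arise: 1) Does switching slow down every algorithm with a finite data rate? 2) If so, how large must the data rate be to avoid the slowdown?

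The existing lower bounds do not settle these questions. The quadratic bound in [8] assumes smooth memoryless updates. The bounds in [9], [10] concern algorithms that only forward tokens. Broadcasting can be slow in dynamic radio networks [11], but this comes from one particular decoder, which loses simultaneous transmissions.

The closest result is due to Blanc, Di Luna, and Viglietta [12]; see also [13]. With one-bit unlabeled messages and exact counting of neighbors, they show that learning the set of all inputs, drawn from a universe of size $U\ge2n$, takes $\Omega(n^2\log(U/n)/\log n)$ steps. Their argument counts possible outputs. An approximate average or scalar minimizer has few bits, so that argument gives only a roughly linear bound for it.

We answer both questions for deterministic algorithms with unlabeled reception whose decoders satisfy a condition on counting (Assumption 3). It holds for every finite-level decoder, and also for decoders that see the exact proportions of the received levels. The contributions are as follows.

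- With fixed numbers of levels, even averaging bits to a small constant accuracy takes $\Omega(n^2/\log^2n)$ steps on always-connected undirected graphs.
- For nonsmooth objectives, the cost recurs as the accuracy increases. We prove the lower bound $\Omega(n^2\log(1/\varepsilon)/\log^3n)$ and give a two-level algorithm for scalar problems that takes $O(n^2\log(1/\varepsilon))$ steps.
- Two levels give time $O(n\log n\log(1/\varepsilon))$ on every fixed connected graph. Recovering this speed under switching, at accuracy $n^{-100}$ and with a bounded number of decoder levels, requires $(1/7-o(1))\log n$ transmitted bits per step.

The scheme of [1] keeps a separate decoder for each link and therefore lies outside our model. Our results show that a deterministic algorithm with a bounded number of levels needs richer reception than our model allows if it is to beat quadratic time by a polynomial factor.

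Section II formulates the problem, and Section III gives the two-level algorithm. Section IV proves the results for switching and fixed topologies. Section V illustrates their scope, and Section VI concludes.

*Notations:* $\log$ has base 2, and $[q]=\{1,\dots,q\}$. The $\sigma$th unit vector is $e_\sigma$, and $|b|$ is the number of ones in a bit vector $b$. Entropy $H$ and mutual information $I$ are in bits.

## II. PROBLEM FORMULATION

Agents $1,\dots,n$, with $n\ge2$, solve
$$\min_{x\in[0,1]} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1:** Each $f_i$ is convex and 1-Lipschitz on $[0,1]$, and is known only to agent $i$.

After step $k$, agent $i$ holds an estimate $x_i(k)\in[0,1]$. The *convergence time* $\mathcal T(\varepsilon)$ of an algorithm is the least $k$ such that $f(x_i(k))-\min f\le\varepsilon$ for all agents, all admissible functions, and all admissible graph sequences.

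**Problem 1:** Find the smallest convergence time for given numbers of quantization levels.

**Problem 2:** Find how many levels are necessary for a switching network to be as fast as a fixed one.

### A. Communication Network

At step $k$ the agents communicate over a simple undirected graph $\mathcal G(k)$, which they do not know.

**Assumption 2:** There is a known integer $T\ge1$ such that the union of $\mathcal G(jT+1),\dots,\mathcal G((j+1)T)$ is connected for every $j\ge0$.

### B. Quantization Rule and Encoder-Decoder Scheme

Agent $i$ knows $i$, $n$, $T$, the step number, and the target accuracy. Its *state* consists of $f_i$ and all its past readings. At step $k$, as deterministic functions of its state, it chooses a symbol $z_i(k)\in[q]$, where $q\ge2$, and a map $Q$ called its *decoder*. It broadcasts the symbol and obtains the reading
$$Q(m_i(k)),\qquad m_i(k)=\sum_{j\text{ adjacent to }i\text{ in }\mathcal G(k)}e_{z_j(k)}.$$
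We call $m_i(k)$ the *count vector*. The estimate is any function of the state. Memory and computation are unlimited. Without loss of generality, the rules are defined for every sequence of count vectors.

**Assumption 3:** There is an integer $D$ such that, for every decoder $Q$ used by the algorithm and every symbol $\sigma$, some positive integers $a,a'$ with $a+a'\le D$ satisfy
$$Q(ae_\sigma)=Q(a'e_\sigma)=Q((a+a')e_\sigma).\tag{2}$$

*Remark 2.1:* Schur's theorem [14] states that every coloring of $\{1,\dots,\lceil e\,r!\rceil\}$ with $r$ colors has a monochromatic triple $a,a',a+a'$. Hence **all decoders with at most $r$ output levels satisfy Assumption 3**, with $D=\lceil e\,r!\rceil$. A decoder that depends only on the proportions of the received symbols satisfies it with $D=2$, however many output levels it has.

## III. QUANTIZED OPTIMIZATION ALGORITHM

In this section the symbols are 0 and 1, and the decoder reports whether some neighbor sent 1. Thus $q=D=2$.

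### A. Two-Level Summation

Suppose that each agent holds a nonnegative integer. A *capped sum* makes the minimum of their total and $4n$ known to all agents.

One agent can announce a bit in $nT$ steps. If the bit is 1, it sends 1 throughout, and each other agent does the same from the time it first hears a 1. By Assumption 2, each window informs a new agent until all are informed. If the bit is 0, no agent sends 1.

For a capped sum, the agents announce their integers in turn, each as a string of ones followed by a zero. They stop early if $4n$ ones have been announced. This takes at most $5n$ announcements, hence at most $5Tn^2$ steps.

### B. Bisection with Zooming

The algorithm adapts the use of monotone subgradients by Tsitsiklis and Luo [15], who treated two agents. Let $g_i:[0,1]\to[-1,1]$ be a nondecreasing selection of subgradients of $f_i$, and let $g=\frac1n\sum_i g_i$. For $s>0$, define
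$$Z(x,s)=\sum_i\lfloor g_i(x)/s\rfloor,\qquad\text{so that}\qquad Z(x,s)\le ng(x)/s<Z(x,s)+n.\tag{3}$$

The agents share an interval $[l,u]$, an estimate $\hat x$, a scale $s$, and the integer $Z(\hat x,s)$. Initially $[l,u]=[0,1]$, $\hat x=0$, and $s=1$. They obtain $Z(0,1)$ from the capped sum of the integers $\lfloor g_i(0)\rfloor+1$. Each iteration is as follows.

1. Put $\bar x=(l+u)/2$. Compute the capped sum $\Delta$ of the integers $\big|\lfloor g_i(\bar x)/s\rfloor-\lfloor g_i(\hat x)/s\rfloor\big|$. Put $Z'=Z(\hat x,s)+\operatorname{sign}(\bar x-\hat x)\Delta$.
2. If $Z'\ge0$, set $u\leftarrow\bar x$ and $\hat x\leftarrow\min(\hat x,\bar x)$.
3. If $Z'\le-n$, set $l\leftarrow\bar x$ and $\hat x\leftarrow\max(\hat x,\bar x)$.
4. If $-n<Z'<0$, obtain $Z(\bar x,s/2)$ from the capped sum of the bits $\lfloor 2g_i(\bar x)/s\rfloor-2\lfloor g_i(\bar x)/s\rfloor$. Then set $\hat x\leftarrow\bar x$ and $s\leftarrow s/2$.

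**Theorem 3.1:** Under Assumptions 1 and 2, this algorithm has $\mathcal T(\varepsilon)\le35\,Tn^2\log(1/\varepsilon)$ for all $\varepsilon\le1/2$.

*Proof:* We show by induction that $[l,u]$ contains $\hat x$ and a minimizer, and that $|g(\hat x)|\le2s$. This holds initially. By (3), it implies $-3n<Z(\hat x,s)\le2n$.

If $\Delta<4n$, monotonicity gives $Z'=Z(\bar x,s)$. If $\Delta=4n$, then either $\bar x>\hat x$ and $Z(\bar x,s)\ge Z'>0$, or $\bar x<\hat x$ and $Z(\bar x,s)\le Z'\le-2n$. In these two cases $\hat x$ does not move. So the tests on $Z'$ agree with the same tests on $Z(\bar x,s)$, and $Z(\hat x,s)$ remains known.

In step 2 we have $g(\bar x)\ge0$, so the left half contains a minimizer. If $\hat x$ moves, then $0\le g(\bar x)\le g(\hat x)\le2s$. Step 3 is symmetric. In step 4, (3) gives $|g(\bar x)|<s$ before $s$ is halved. This completes the induction.

Each iteration halves $s(u-l)$. After $j$ iterations, therefore, $f(\hat x)-\min f\le2s(u-l)=2^{1-j}$. At most $1+2\lceil\log(2/\varepsilon)\rceil\le7\log(1/\varepsilon)$ capped sums are needed. ∎

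## IV. MAIN RESULTS

We first show that Theorem 3.1 is nearly optimal under switching. We then treat fixed graphs.

### A. Jointly Connected Topology

It suffices to prove the lower bounds for $T=1$. For general $T$, place $T-1$ empty graphs before each connected graph. The algorithm, observed at multiples of $T$, is again an algorithm of our model, so the bounds are multiplied by $T$.

The idea is to let several groups of agents hear overlapping sets of inputs, while the owner of an input cannot tell which groups hear it. Correcting for the overlaps requires the groups to exchange order $n$ bits. The switching lets them exchange only about one bit per $n$ steps.

Fix an algorithm satisfying Assumption 3. Divide the agents into $P=q+1$ *groups* of $R=\lfloor n/(2P)\rfloor$ *relays* each, and $N=n-PR\ge n/2$ *sources*, numbered $1,\dots,N$.

A *configuration* is a pair $(b,J)\in\{0,1\}^N\times\{0,\dots,P\}^N$. Source $v$ holds the bit $b_v$ and is hidden from group $J_v$, or from no group if $J_v=0$. The *view* $y_i\in\{0,1,\perp\}^N$ of group $i$ is $b$ with the entries hidden from that group replaced by $\perp$.

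A *transcript map of length $C$* is a map $\Psi$ on $(\{0,1,\perp\}^N)^P$ that takes at most $2^C$ values and whose fibers are product sets $\mathcal A_1\times\dots\times\mathcal A_P$. We write $\Psi(b,J)$ for its value on the views of $(b,J)$.

For every decoder and symbol, fix one pair $(a,a')$ satisfying (2). A source is *driven* by the symbols $\rho(1),\rho(2),\dots$ if its reading at each step $k$ is the common value in (2) for $\sigma=\rho(k)$. Its *action* at that step is $(z,a,a')$, where $z$ is the symbol it sends. There are at most $qD^2$ possible actions. The action of a driven source depends only on its initial state and on $\rho^k=(\rho(1),\dots,\rho(k))$.

**Lemma 4.1:** Let $n\ge48q^2D$ and $n\le\tau\le n^2$. Fix the states of the relays at some time, and count steps from that time. Prescribe an arbitrary action $\alpha_v(\theta,\rho^k)$ for every source $v$, bit $\theta$, and sequence $\rho^k$ with $1\le k\le\tau$. Then there exist

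- a transcript map $\Psi$ of length $3000\,q^5D(\tau/n)\log^2n$,
- a sequence $\rho=\rho^\tau$ for each value of $\Psi$, and
- a sequence of $\tau$ connected graphs for each configuration,

with the following property. Let $\rho$ be the sequence of $\Psi(b,J)$. Suppose that each source $v$, if driven by $\rho$, takes the actions $\alpha_v(b_v,\rho^k)$. Then, on the graphs of $(b,J)$, every source is driven by $\rho$, and all transmitted symbols are determined by $(b,J)$.

The proof limits the number of agents that observe anything unpredictable, as in [10], [12]. It then compresses the communication between groups by the weighted majority method [16].

*Proof:* *The graphs.* At step $k$, each group $i$ selects a symbol $\rho_i(k)$ and $D$ of its relays that are about to send this symbol. These relays are its *hubs*. The selection rule is given below. Since $P>q$, two groups select the same symbol. Let $i<j$ be the first such pair, and let $\rho(k)$ be their symbol.

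Join the first hub of each group to all other relays of that group. Join the $P$ first hubs in a path. If $\alpha_v(b_v,\rho^k)=(z,a,a')$, join source $v$

- to the first $a$ hubs of group $i$, unless $J_v=i$;
- to the first $a'$ hubs of group $j$, unless $J_v=j$.

This graph is connected. The count vector of $v$ is $ae_{\rho(k)}$, $a'e_{\rho(k)}$, or $(a+a')e_{\rho(k)}$. Under the hypothesis of the lemma, induction on $k$ shows that $v$ is driven by $\rho$ and takes the prescribed actions.

In any group $i$, a relay that is not a hub has count vector $e_{\rho_i(k)}$. The count vector of a hub is determined by the symbols of its own group, the selected symbols of all groups, and the prescribed actions of the sources not hidden from its group. Thus each group can be simulated from its own view and the selected symbols. We use this simulation to define the process for every tuple of views, including tuples that come from no configuration.

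*The selection rule.* Fix a group $i$ and put $L=\lceil8qD\tau/R\rceil$. A *record* consists of a relay of the group, a set of at most $L$ steps, and a count vector in $\{0,\dots,n-1\}^q$ for each of these steps. The number $W$ of records satisfies
$$W\le n(1+\tau n^q)^L,\qquad \ln W\le3qL\log n.$$
A record *predicts* the symbol its relay would send at step $k$ after receiving the listed count vectors at the listed earlier steps, and $e_{\rho_i(k')}$ at every other step $k'<k$.

Before the first step, give every record weight 1. At step $k$, propose the symbol predicted by the largest total weight, breaking ties by index. If at least $R/(4q)$ relays of the group are about to send it, accept it as $\rho_i(k)$. Otherwise *reject* it, halve the weights of all records predicting it, and propose again.

After acceptance, choose as hubs the first $D$ relays that send $\rho_i(k)$ and have been hubs fewer than $L$ times. At most $D\tau/L\le R/(8q)$ relays have been hubs $L$ times. Since $R\ge n/(6q)$, at least $R/(8q)\ge D$ eligible relays remain.

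Suppose that the group has made $M$ rejections in total. Each removed at least a fraction $1/(2q)$ of the weight, so the total weight is at most $We^{-M/(2q)}$. On the other hand, the actual history of each relay so far is a record that has predicted all of its symbols. Each rejection halved fewer than $R/(4q)$ of these $R$ records. One of them therefore has weight at least $2^{-M/(4q)}\ge e^{-M/(4q)}$. Comparing the two bounds gives
$$M\le4q\ln W\le12q^2L\log n.$$
In particular, the selection always terminates.

*The transcript.* Let $\Psi$ list the number of rejections of each group at each step. Predictions depend only on earlier selected symbols. Hence $\Psi$ determines, step by step, all weights and selected symbols, and thus $\rho$.

A tuple of views has transcript $\psi$ exactly when every group, simulated against the symbols determined by $\psi$, makes the rejections listed in $\psi$. This is a separate condition on each view, so the fibers are product sets.

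A group with at most $M$ rejections has at most $(\tau+1)^M\le n^{3M}$ possible lists. Since $P\le3q/2$, the length is at most $54q^3L\log^2n$. Finally, $L\le49q^2D\tau/n$. ∎

The next two lemmas show that a short transcript cannot resolve the overlaps. They are in the spirit of lower bounds for counting distinct elements [17], and are proved in the Appendix.

**Lemma 4.2:** For every $P\ge3$ there is $\gamma\in(0,1)$ with the following property. For every transcript map of length at most $\gamma N$, there are configurations with $\Psi(b,J)=\Psi(b',J')$ and $|b|-|b'|\ge\gamma N$.

**Lemma 4.3:** Let $1\le\ell\le N$, $w_v=2^{(v\bmod\ell)}$, and $S(b)=\sum_vw_vb_v$. For every transcript map of length at most $N/(64P^2)$, some transcript is shared by configurations with at least $2^{\ell/4}$ different values of $S(b)$.

Our first main result concerns constant accuracy.

**Theorem 4.4:** For every $q\ge2$ there are $\varepsilon_q,c_q>0$ such that, for every $D$ and all sufficiently large $n$, every deterministic algorithm under Assumptions 1–3 has
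$$\mathcal T(\varepsilon_q)\ge \frac{c_q\,Tn^2}{D\log^2n}.$$
This holds already for averaging bits, that is, for $f_i(x)=(x-b_i)^2/2$ with $b_i\in\{0,1\}$.

*Proof:* Take $\gamma$ from Lemma 4.2 and $\tau=\lfloor\gamma n^2/(6000q^5D\log^2n)\rfloor$. Give each source $v\ge2$ the function $(x-b_v)^2/2$. Give source 1 and all relays the function $x^2/2$. Prescribe the actions that these sources take when driven.

For large $n$, Lemma 4.1 gives a transcript map of length at most $\gamma N$. Consider the two configurations given by Lemma 4.2, each with its own graphs. Their minimizers differ by at least $(\gamma N-1)/n\ge\gamma/4$.

Source 1 has the same function and is driven by the same sequence in both executions. At each step up to $\tau$, its estimate is therefore at least $\gamma/8$ from one of the two minimizers. The corresponding objective error is at least $\gamma^2/128$. Take $\varepsilon_q=\gamma^2/200$. ∎

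This cost cannot be paid just once, as an initialization. To show this, we nest copies of the problem so that solving one reveals which copy must be solved next. The argument is a form of round elimination [18].

**Theorem 4.5:** There is an absolute constant $c>0$ such that, if $n\ge10^6q^7D\log^2n$ and $\varepsilon\le n^{-100}$, every deterministic algorithm under Assumptions 1–3 has
$$\mathcal T(\varepsilon)\ge\frac{c\,Tn^2\log(1/\varepsilon)}{q^7D\log^3n}.$$

*Proof:* Put
$$\tau=\Big\lfloor\frac{n^2}{10^6q^7D\log^2n}\Big\rfloor,\qquad K=\Big\lfloor\frac{\log(1/\varepsilon)}{50\log n}\Big\rfloor-1\ge\frac{\log(1/\varepsilon)}{150\log n}.$$
Then $n\le\tau\le n^2$, and the length in Lemma 4.1 is at most $N/(64P^2)$. Let $\ell=20\lceil\log n\rceil\le N$, $B=n2^\ell$, and $\beta=1/(8B)$. Take $w_v$ and $S$ from Lemma 4.3, so that $0\le S<B$.

*The functions.* Consider the tree of words of length at most $K$ over $\{0,\dots,B-1\}$. Source $v$ holds a labeling $X_v$ of this tree by bits. Write $X(u)=(X_1(u),\dots,X_N(u))$. For $x\in[0,1)$ with base-$B$ digits $d_1,d_2,\dots$, define
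$$g_v(x)=\sum_{j=1}^{K+1}\beta^j\Big(\frac{d_j}{N}-w_vX_v(d_1\cdots d_{j-1})\Big),\qquad f_v(x)=\int_0^xg_v.$$
The relays hold the zero function.

Each bracket has absolute value at most $B/N$. The terms after the $j$th therefore total at most $\beta^j/(4N)$ in absolute value. In particular, $|g_v|\le1$. If $x<x'$ first differ in digit $j\le K+1$, the $j$th term increases by at least $\beta^j/N$, which outweighs the change in all later terms. Thus $g_v$ is nondecreasing, and Assumption 1 holds.

Define the *solution word* by $p_j=S(X(p_1\cdots p_{j-1}))$ for $j=1,\dots,K+1$. Let $E$ be the interval of length $B^{-(K+1)}$ whose points begin with these digits. We have
$$\sum_vg_v(x)=\sum_{j=1}^{K+1}\beta^j\big(d_j-S(X(d_1\cdots d_{j-1}))\big).$$
This sum vanishes on $E$. Elsewhere its first nonzero term dominates, so it is at most $-\beta^{K+1}/2$ to the left of $E$ and at least $\beta^{K+1}/2$ to the right. Hence
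$$f(x)-\min f\ge\frac{\beta^{K+1}}{2n}\operatorname{dist}(x,E).\tag{4}$$

*The invariant.* For $j=0,\dots,K$, we construct connected graphs for the first $j\tau$ steps, a word $u_j$ of length $j$, and sets $\mathcal X_v$ of labelings, such that:

1. On these graphs, all choices $X_v\in\mathcal X_v$ produce the same transmitted symbols.
2. For all these choices, the solution word begins with $u_j$.
3. The members of $\mathcal X_v$ have distinct restrictions to the subtree rooted at $u_j$. These restrictions make up at least $3/4$ of all labelings of that subtree.

For $j=0$, take all labelings. Suppose that the invariant holds for some $j<K$. By property 1, the states of the relays are fixed, and the state of source $v$ depends only on $X_v$. We measure the density of a subset of $\mathcal X_v$ among all labelings of the subtree at $u_j$.

*One phase.* For a bit $\theta$, let $\mathcal X_v(\theta,\rho^0)$ consist of the members of $\mathcal X_v$ with $X_v(u_j)=\theta$. Its density is at least $1/4$. Given $\rho^k$, partition $\mathcal X_v(\theta,\rho^{k-1})$ by the action that source $v$ takes at step $k$ of the phase when driven by $\rho^k$. Let $\mathcal X_v(\theta,\rho^k)$ be a largest part, and let $\alpha_v(\theta,\rho^k)$ be its action.

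Apply Lemma 4.1 to these actions. By Lemma 4.3, some transcript $\psi$ is shared by configurations with at least $2^{\ell/4}\ge n^5$ values of $S(b)$. Let $\rho$ be the sequence of $\psi$. Each of the $2N$ sets $\mathcal X_v(\theta,\rho)$ has density at least
$$\tfrac14(qD^2)^{-\tau}\ge2^{-n^3}.$$

Project such a set onto each of the $B$ subtrees rooted at the children of $u_j$. The density of the set is at most the product of the densities of these projections. So at most $3n^3$ projections have density below $3/4$.

Call a digit $d$ *bad* if, for some $(v,\theta)$, the projection onto the subtree at $u_jd$ has density below $3/4$. There are at most $6n^4<n^5$ bad digits. We can therefore choose a configuration $(b,J)$ with transcript $\psi$ such that $d=S(b)$ is not bad.

Use the graphs of $(b,J)$ for the next $\tau$ steps, and put $u_{j+1}=u_jd$. Form the new $\mathcal X_v$ by keeping one member of $\mathcal X_v(b_v,\rho)$ for each element of its projection onto the subtree at $u_{j+1}$. Property 1 follows from Lemma 4.1. Property 2 holds because $X(u_j)=b$. Property 3 holds because $d$ is not bad.

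*The error.* The subtree at $u_K$ is a single word. By property 3, each source can have either label there. Compare an instance in which all these labels are 0 with one in which all are 1. The last digits of their solution words differ by at least 2, so their intervals $E$ are at distance at least $B^{-(K+1)}$.

By property 1, a relay has the same estimate in both instances at every step up to $K\tau$. By (4), its error in one of them is at least
$$\frac{(8B^2)^{-(K+1)}}{4n}>n^{-50(K+1)}\ge\varepsilon.$$
Here we used $8B^2\le2^{43}n^{42}\le n^{46}$. Thus $\mathcal T(\varepsilon)>K\tau$. ∎

We can now answer Problem 1.

**Corollary 4.6:** Fix $q\ge2$ and $D\ge2$. There are $c',\varepsilon'>0$, depending only on $q$, such that for all sufficiently large $n$ and all $\varepsilon\le\varepsilon'$, the smallest convergence time $\mathcal T^*(\varepsilon)$ of deterministic algorithms under Assumptions 1–3 satisfies
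$$\frac{c'\,Tn^2\log(1/\varepsilon)}{D\log^3n}\le\mathcal T^*(\varepsilon)\le35\,Tn^2\log(1/\varepsilon).$$

*Proof:* The upper bound is Theorem 3.1. For $\varepsilon\le n^{-100}$, use Theorem 4.5. For $n^{-100}<\varepsilon\le\varepsilon_q$, use Theorem 4.4 and $\log(1/\varepsilon)<100\log n$. ∎

The explicit dependence on $q$ and $D$ gives a necessary condition for Problem 2.

**Corollary 4.7:** Suppose that a family of deterministic algorithms under Assumptions 1–3, with $q$ and $D$ depending on $n$, has $\mathcal T(n^{-100})\le Tn^{1+o(1)}$. Then $q^7D\ge n^{1-o(1)}$. In particular, if the decoders have a bounded number of levels, or depend only on proportions, then
$$\log q\ge\big(\tfrac17-o(1)\big)\log n.$$

*Proof:* Either $10^6q^7D\log^2n>n$, or Theorem 4.5 applies. Both cases give the first claim. The second follows from Remark 2.1. ∎

### B. Fixed Topology

The encoders and decoders of Section III are much more effective when the graph does not change.

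**Theorem 4.8:** Under Assumption 1, there is a deterministic algorithm with two-level encoders and decoders that, on every fixed connected graph unknown to the agents, reaches accuracy $\varepsilon\le1/2$ in $O(n\log n\log(1/\varepsilon))$ steps.

*Proof:* By the proof of Theorem 3.1, it suffices to compute a capped sum in $O(n\log n)$ steps. We use depth-first token passing, as is standard in beeping networks [19].

At step $k\le n$, only agent $k$ sends 1, so every agent learns the indices of its neighbors. Afterwards, divide time into slots of $O(\log n)$ steps. In each slot all agents but the token holder send 0. The holder sends its own index, the index of the next holder, and an integer at most $4n$.

The token starts at agent 1. The holder passes it to a neighbor that has not yet spoken in this tour, if there is one. Otherwise it returns the token to the agent from which it first received it. Each agent adds its integer on the first visit, capping the total at $4n$. After $2(n-1)$ slots, agent 1 has the result, and a second tour distributes it. ∎

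*Remark 4.9:* By Corollary 4.6 and Theorem 4.8, switching increases the optimal worst-case time by a factor $\Omega(n/\log^4n)$ for fixed $q$ and $D$, even when $T=1$.

## V. EXAMPLES

*Example 1:* Suppose that each agent broadcasts a five-level quantization of an internal variable. It reads either the exact average of its neighbors' symbols or a five-level quantization of their sum. Assumption 3 holds with a constant $D$ in both cases. No deterministic choice of step sizes, zooming, momentum, or gradient tracking can then beat the lower bound of Corollary 4.6. The lower bound also holds in higher dimensions, with $q$ the size of the whole message alphabet, since the functions may depend on one coordinate only.

*Example 2:* Determinism is needed in Theorem 4.4. Agent 1 can announce $O(\delta^{-2})$ random indices, after which the selected agents announce their bits. This estimates the average within $\delta$, with probability at least $2/3$, in $O(Tn\,\delta^{-2}\log n)$ steps.

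## VI. CONCLUSION

For deterministic algorithms with unlabeled finite-level transmission and reception, scalar convex optimization over switching networks takes $n^2\log(1/\varepsilon)$ steps, up to logarithmic factors in $n$. Two levels attain this order, and any fixed number of additional levels can gain only logarithmic factors. Fixed graphs are faster by a factor of nearly $n$.

Our graphs contain hubs of large degree, and the proof relies on Assumption 3. It does not determine the optimal time when agents count their neighbors exactly, as in [12], [13], or identify their links, as in [1]. The sharp dependence on $q$ and on the dimension also remains to be found.

## APPENDIX: PROOF OF LEMMA 4.2

We show that the distribution of $|b|$ on any fiber has an exponentially small Fourier transform on half of the unit circle. Such a distribution cannot have both substantial mass and a narrow support.

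Let $\nu$ be a complex measure on the subsets of $[P]$. Given $b\in\{0,1\}^N$ and sets $A_1,\dots,A_N\subseteq[P]$, let $y_i$ be $b$ with entry $v$ replaced by $\perp$ whenever $i\in A_v$. Define
$$\Phi(\nu)=2^{-N}\sum_{b,A_1,\dots,A_N}\omega^{|b|}\prod_{v}\nu(A_v)\prod_{i}F_i(y_i).$$
Call $\nu$ *$\kappa$-good* if $|\Phi(\nu)|\le\kappa^N$ for every $N\ge0$, all functions with $|F_i|\le1$, and all $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega\le0$.

If $\nu$ is $\kappa$-good and $\nu'$ is a probability measure, then for complex $\zeta,\zeta'$,
$$\zeta\nu+\zeta'\nu'\ \text{ is }\ (|\zeta|\kappa+|\zeta'|)\text{-good}.\tag{5}$$
To see this, expand the product over $v$. In each term, condition on $(b_v,A_v)$ at the coordinates assigned to $\nu'$, and apply goodness to the remaining coordinates.

Put $\eta=1/(2P)$. For $0\le j\le P-1$, define a probability measure $\nu_j$ as follows. Each group belongs to the random set $A$ with probability $\eta$. Groups $1,\dots,j$ do so independently of each other and of the rest. Among groups $j+1,\dots,P$, at most one belongs to $A$. Thus $\nu_0$ generates configurations, and $\nu_{P-1}$ is a product measure.

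*Claim:* Each $\nu_j$ is $\kappa_j$-good for some $\kappa_j\in(0,1)$ depending only on $P$.

The point mass at $A=[P]$ is $2^{-1/2}$-good, since the views are then constant and $|1+\omega|/2\le2^{-1/2}$. The measure $\nu_{P-1}$ gives this set positive probability. By (5), the claim holds for $j=P-1$.

Suppose that it holds for some $j\ge1$. Fix $N$, $F_i$, and $\omega$, and consider the polynomial
$$\varphi(z)=\Phi\big((1-z)\nu_j+z\nu_{j-1}\big).$$
With $s=(1-\kappa_j)/4$, (5) gives
$$|\varphi(z)|\le\Big(\frac{1+\kappa_j}{2}\Big)^N\qquad(|z|\le s).\tag{6}$$

We next bound $\varphi$ on a larger disk. Let $\chi$ and $\chi'$ be the indicators of $j\in A$ and of $A\cap\{j+1,\dots,P\}\ne\emptyset$, normalized to have mean 0 and variance 1. Under $\nu_{j-1}$ these events are disjoint, with probabilities $\eta\le1/6$ and $\eta'=(P-j)\eta\le1/2$. Their correlation is
$$\lambda=-\sqrt{\frac{\eta\eta'}{(1-\eta)(1-\eta')}},\qquad|\lambda|\le\frac12.$$
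The density of $\nu_{j-1}$ with respect to $\nu_j$ depends only on these two indicators, and equals $1+\lambda\chi\chi'$.

For $V\subseteq[N]$, put $\chi_V=\prod_{v\in V}\chi(A_v)$, and define $\chi'_V$ similarly. Under $\nu_j$, the erasures of group $j$ are independent of those of all other groups. Therefore
$$\varphi(z)=\mathbb E_b\,\omega^{|b|}\sum_{V\subseteq[N]}(z\lambda)^{|V|}\;\mathbb E[F_j\chi_V\mid b]\;\mathbb E\Big[\chi'_V\prod_{i\ne j}F_i\,\Big|\,b\Big],$$
where the inner expectations are under $\nu_j$. Each of the families $\{\chi_V\}$ and $\{\chi'_V\}$ is orthonormal. The Cauchy–Schwarz and Bessel inequalities give $|\varphi(z)|\le1$ for $|z|\le2$.

Hadamard's three-circle theorem, with radii $s<1<2$, and (6) now give
$$|\Phi(\nu_{j-1})|=|\varphi(1)|\le\Big(\frac{1+\kappa_j}{2}\Big)^{N/\log(2/s)}.$$
This proves the claim.

Put $\gamma=\min\{1/2,\ \tfrac15\log(1/\kappa_0)\}$, and let $\Psi$ have length at most $\gamma N$. With $b$ uniform and erasures drawn from $\nu_0$, some fiber $\mathcal A_1\times\dots\times\mathcal A_P$ has probability at least $2^{-\gamma N}$. Let $F_i$ be the indicator of $\mathcal A_i$. Let $t$ and $t+d$ be the least and greatest values of $|b|$ among configurations in this fiber.

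Then $\Phi(\nu_0)=\omega^tp(\omega)$ for a polynomial $p$ of degree $d$. We have $p(1)\ge2^{-\gamma N}$, while $|p|\le\kappa_0^N$ on the left half of the unit circle.

If $d\ge1$, take $d+1$ equally spaced points $\omega_0,\dots,\omega_d$ on that half circle, including its endpoints. They satisfy $|\omega_k-\omega_l|\ge2|k-l|/d$. Lagrange interpolation gives
$$2^{-\gamma N}\le p(1)\le\kappa_0^N\sum_{k=0}^d\frac{d^d}{k!\,(d-k)!}\le(2e)^d\,2^{-5\gamma N}.$$
The outer inequality also holds when $d=0$. Hence $d\ge4\gamma N/\log(2e)\ge\gamma N$. ∎

## APPENDIX: PROOF OF LEMMA 4.3

We use the information-statistics method of Bar-Yossef, Jayram, Kumar, and Sivakumar [20]. The Hellinger distance between distributions is defined by $h^2(\mu,\mu')=1-\sum_\psi\sqrt{\mu(\psi)\mu'(\psi)}$. We need three standard facts [20]:

- $h$ is a metric.
- The total variation distance is at most $\sqrt2\,h$.
- If a fair bit selects a sample from $\mu$ or $\mu'$, the mutual information between the bit and the sample is at least $h^2(\mu,\mu')$.

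Let $b_v$ and $\xi_v$ be fair bits and let $U_v$ be uniform on $[P]$, all independent. Put $J_v=\xi_vU_v$ and $I_v=I(\xi_v;\Psi\mid b,U)$. Since the $\xi_v$ are independent given $(b,U)$,
$$\sum_vI_v\le H(\Psi)\le\frac{N}{64P^2}.\tag{7}$$

Fix $v$, and condition on $(b_u,U_u)$ for all $u\ne v$. For a bit $\theta$ and $A\subseteq[P]$, let $\mu_{\theta,A}$ be the law of $\Psi$ when entry $v$ is $\perp$ for the groups in $A$ and $\theta$ for the others.

Each remaining bit $\xi_u$ affects only the view of group $U_u$, so the views are independent. Since fibers are product sets, $\mu_{\theta,A}(\psi)$ is a product of $P$ factors, and the $i$th depends on $(\theta,A)$ only through entry $v$ of view $i$. For $i\notin A$, it follows that
$$\mu_{\theta,\emptyset}(\psi)\,\mu_{\theta,A\cup\{i\}}(\psi)=\mu_{\theta,A}(\psi)\,\mu_{\theta,\{i\}}(\psi).$$
Thus $h(\mu_{\theta,\emptyset},\mu_{\theta,A\cup\{i\}})=h(\mu_{\theta,A},\mu_{\theta,\{i\}})$. By the triangle inequality and induction on $|A|$,
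$$h(\mu_{\theta,\emptyset},\mu_{\theta,[P]})\le\sum_{i=1}^Ph(\mu_{\theta,\emptyset},\mu_{\theta,\{i\}}).$$
Since $\mu_{0,[P]}=\mu_{1,[P]}$, the triangle and Cauchy–Schwarz inequalities give
$$h^2(\mu_{0,\emptyset},\mu_{1,\emptyset})\le2P\sum_{\theta,i}h^2(\mu_{\theta,\emptyset},\mu_{\theta,\{i\}}).$$
The term $(\theta,i)$ on the right is at most the information between $\xi_v$ and $\Psi$, given additionally $b_v=\theta$ and $U_v=i$. Averaging over the conditioning yields $\mathbb E\,h^2(\mu_{0,\emptyset},\mu_{1,\emptyset})\le4P^2I_v$.

The binary entropy of $t$ is at least $2\min(t,1-t)$. So, on the event $\xi_v=0$, the conditional entropy of $b_v$ given $\Psi$ is at least one minus the total variation distance between $\mu_{0,\emptyset}$ and $\mu_{1,\emptyset}$. This event has probability $1/2$, and conditioning on $\xi_v$ cannot increase entropy. By Jensen's inequality,
$$H\big(b_v\mid\Psi,U,(b_u)_{u\ne v}\big)\ge\tfrac12\Big(1-\sqrt{8P^2I_v}\Big).\tag{8}$$

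There are at least $N/(2\ell)$ disjoint blocks of $\ell$ consecutive indices. By (7), one block $\Gamma$ has $\sum_{v\in\Gamma}I_v\le\ell/(32P^2)$. Hence $\sum_{v\in\Gamma}\sqrt{8P^2I_v}\le\ell/2$. The chain rule and (8) give
$$H\big((b_v)_{v\in\Gamma}\mid\Psi,U,(b_u)_{u\notin\Gamma}\big)\ge\ell/4.$$
The weights in $\Gamma$ are distinct powers of two. Given the bits outside $\Gamma$, the value $S(b)$ therefore determines the bits in $\Gamma$. It follows that $H(S(b)\mid\Psi)\ge\ell/4$, so some transcript is compatible with at least $2^{\ell/4}$ values of $S(b)$. ∎
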